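\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\one}{\mathbf{1}}

\title{Chaining on a Budget:\\ Minimax Regret with Few Switches on Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the minimax regret of online learning with a limited number of switches on every totally bounded metric space. For $T$ rounds of obliviously chosen $1$-Lipschitz losses, not assumed convex, and at most $S$ switches, it is $\sqrt T\,\gamma_2(T)+(T/S)\,\gamma_1(S)$, where $\gamma_\alpha(m)$ is Talagrand's functional truncated at $m$ bits. The rate is the same whether the budget holds surely or in expectation. For spaces with metric entropy $\epsilon^{-p}$, $0<p<2$, this improves polynomially on discretization and on batching, and gives the order of the number of switches needed for $O(\sqrt T)$ regret. The upper bound chains the cost-to-go of a Bayesian switching problem. It rests on a martingale inequality which lets all scales share one switching price. We also give an explicit algorithm, based on a multi-scale Gibbs distribution, which is optimal within a factor of order $\sqrt{\log 2S}$.
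\end{abstract}

\section{Introduction}
We characterize the regret of an online learner which may change its hypothesis only $S$ times in $T$ rounds. For $N$ experts this problem is understood. Lazy versions of the perturbed leader and of exponential weights \cite{KV,GVW,DLN} attain the optimal regret with about $\sqrt{T\log N}$ switches. Altschuler and Talwar \cite{AT} showed that, up to logarithmic factors, the minimax regret for every budget is $\min\{T,\sqrt{T\log N}+(T/S)\log N\}$. Later work has treated convex losses in finite dimension \cite{SK,AKST}. To our knowledge, the problem has remained open for Lipschitz losses on a general metric space, which is the setting of nonparametric and nonconvex online learning.

The gap left by existing methods is polynomial. Suppose that the space has metric entropy of order $\epsilon^{-p}$ with $0<p<2$, so that the unconstrained regret is of order $\sqrt T$. Running a lazy experts algorithm on a net gives a budget term $TS^{-1/(p+1)}$. Running a chaining algorithm \cite{CGGG} on $S$ batches of rounds gives $TS^{-1/2}$. Neither bound reaches $O(\sqrt T)$ with $o(T)$ switches.

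Theorem \ref{thm:main} settles the problem for every space, horizon and budget. The usual statistical term is governed by Talagrand's functional $\gamma_2$, and the cost of the budget by $\gamma_1$. In the example above, the true budget term is $T/S$ for $p<1$ and $TS^{-1/p}$ for $p>1$. For Lipschitz functions on an interval, where $p=1$, the regret is of order $\sqrt T+(T/S)\sqrt{\log 2S}$. This is smaller than an entropy integral would suggest.

The main difficulty is in the upper bound. A chaining algorithm takes decisions at about $\log S$ scales, and a change at any one of them is a switch. Dividing the budget among the scales loses a factor which grows with their number. On the other hand, one switch can revise the decisions at all scales together. To exploit this, we pass to a Bayesian problem with a price per switch and decompose its cost-to-go along nested partitions. The inequality of Section \ref{sec:energy} bounds the fluctuations of all the links of this decomposition jointly, with no dependence on their number. Section \ref{sec:upper} turns it into a strategy with a hard budget, and Section \ref{sec:lower} gives the matching adversary.

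The optimal strategy is the solution of a large finite game, and we make no claim of computational efficiency. Section \ref{sec:alg} gives an explicit strategy which meets the budget in expectation and loses a factor of order at most $\sqrt{\log 2S}$ in the budget term.

\paragraph{Further related literature}
Lipschitz experts on metric spaces without a budget are studied in \cite{KS}. Chaining is used to construct online algorithms in \cite{CL,GG,CGGG}, and to bound minimax regret nonconstructively in \cite{RST,BDR}; the last of these uses majorizing measures. Bounding regret through a Bayesian problem is a standard use of duality, see e.g.\ \cite{AABR}. Switching budgets against adaptive adversaries lead to different rates \cite{AT,CYLK}. Bandits with metric movement costs are treated in \cite{KLM}.

\paragraph{Notation}
Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants which may change between occurrences, and $\asymp$ denotes equality up to such constants. Throughout, $(\W,d)$ is a totally bounded metric space, $\Delta(A)$ is the diameter of $A\subseteq\W$, and $D\triangleq\Delta(\W)>0$. An adversary fixes $1$-Lipschitz losses $\ell_1,\dots,\ell_T:\W\to\mathbb R$ in advance. In round $t$ the learner picks $W_t\in\W$, possibly at random, and then observes $\ell_t$. Its regret and number of switches are
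\[
\Reg\triangleq\sum_{t=1}^T\ell_t(W_t)-\inf_{w\in\W}\sum_{t=1}^T\ell_t(w),
\qquad
\sw\triangleq\sum_{t=2}^T\one\{W_t\ne W_{t-1}\}.
\]
Let $R(T,S)$ be the infimum of $\sup_{\ell_1,\dots,\ell_T}\E[\Reg]$ over strategies which always have $\sw\le S$. Let $\bar R(T,S)$ be the same infimum over strategies with $\E[\sw]\le S$ on every loss sequence. Given a filtration, $\E_t$ denotes conditional expectation at time $t$.

\section{Preliminary: Generic chaining}
Put $N_0=1$ and $N_k=2^{2^k}$ for $k\ge1$. A sequence $(\A_k)_{k\ge0}$ of successively finer partitions of $\W$ is \emph{admissible} if $|\A_k|\le N_k$ for all $k$. We write $A_k(w)$ for the cell of $\A_k$ containing $w$.

\begin{definition}[Truncated functionals]
For $\alpha\in\{1,2\}$ and $m\ge1$, let
\[
\gamma_\alpha(m)\triangleq\inf_{(\A_k)}\ \sup_{w\in\W}\ \sum_{k\ge0:\,2^k\le m}2^{k/\alpha}\Delta(A_k(w)),
\]
where the infimum is over admissible sequences.
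\end{definition}

For $m=\infty$ these are the functionals of Talagrand \cite{Tal}. They are nondecreasing in $m$, and the definition gives
\begin{equation}\label{eq:basic}
D\le\gamma_\alpha(m)\le4m^{1/\alpha}D,\qquad \gamma_1(m)\le\sqrt m\,\gamma_2(m).
\end{equation}
Let $e_k$ be the infimum of the radii $\epsilon$ for which $N_k$ balls of radius $\epsilon$ cover $\W$. Every partition into at most $N_k$ cells has a cell of diameter at least $e_k$. Conversely, one can take $\A_{k+1}$ to be the common refinement of partitions induced by nearly optimal covers at levels $0,\dots,k$. Hence
\begin{equation}\label{eq:entropy}
\max_{2^k\le m}2^{k/\alpha}e_k\le\gamma_\alpha(m)\le C\sum_{2^k\le m}2^{k/\alpha}e_k.
\end{equation}

We use the generic chaining bound \cite[Chapter 2]{Tal} in the following form. If $(X_w)$ is a centered process on a finite metric space and $\E e^{\eta(X_w-X_{w'})}\le e^{\eta^2d(w,w')^2/2}$ for all $\eta,w,w'$, then $\E\max_wX_w\le C\gamma_2(\infty)$, the functional being that of the finite space.

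\section{Minimax regret bounds}
Our main result is the following.

\begin{theorem}\label{thm:main}
For every totally bounded metric space and all integers $1\le S\le T$,
\[
R(T,S)\asymp\bar R(T,S)\asymp\sqrt T\,\gamma_2(T)+\frac TS\,\gamma_1(S).
\]
\end{theorem}

Since $\bar R\le R$, it suffices to bound $R$ from above and $\bar R$ from below. These are the subjects of Sections \ref{sec:upper} and \ref{sec:lower}. The same arguments cover the case where switches are charged for instead of being limited; see Appendix \ref{app:lower}.

\begin{corollary}\label{cor:cost}
For every $\lambda\ge0$, the minimax value of $\E[\Reg+\lambda\,\sw]$ is, up to universal constants,
\[
\sqrt T\,\gamma_2(T)+\min_{1\le S\le T}\Big\{\frac TS\,\gamma_1(S)+\lambda(S-1)\Big\}.
\]
\end{corollary}

\begin{example}
Let $\W$ be the unit ball of any norm on $\mathbb R^n$. Volume estimates give $e_k\asymp N_k^{-1/n}$, so \eqref{eq:entropy} yields $\gamma_\alpha(m)\asymp\min\{m,n\}^{1/\alpha}$. Therefore
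\[
R(T,S)\asymp\min\{T,\ \sqrt{nT}+nT/S\},
\]
without the logarithmic factors which discretization introduces.
\end{example}

\begin{example}
Suppose that $e_k$ is of order $2^{-k/p}$. This holds with $p=n/\beta$ for a ball of $\beta$-H\"older functions on $[0,1]^n$ in the uniform norm. By \eqref{eq:entropy} we obtain the following orders, with constants depending on the space. The last column is the budget which is necessary and sufficient to attain the unconstrained rate.
\[
\begin{array}{c|c|c}
 & R(T,S) & \text{switches needed}\\ \hline
0<p<1 & \sqrt T+T/S & \sqrt T\\
1<p<2 & \sqrt T+TS^{-1/p} & T^{p/2}\\
p>2 & TS^{-1/p} & T
\end{array}
\]
Thus batching is optimal when $p>2$, and polynomially suboptimal when $p<2$.
\end{example}

\begin{example}\label{ex:lip}
Let $\W$ consist of the $1$-Lipschitz functions $w:[0,1]\to\mathbb R$ with $w(0)=0$, in the uniform norm. Here \eqref{eq:entropy} only places $\gamma_1(S)$ between $c$ and $C\log2S$. Appendix \ref{app:lip} shows that $\gamma_1(S)\asymp\sqrt{\log2S}$ and $\gamma_2(T)\asymp1$. Consequently
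\[
R(T,S)\asymp\sqrt T+\frac{T\sqrt{\log 2S}}{S},
\]
and the number of switches needed for $O(\sqrt T)$ regret is of order $\sqrt{T\log T}$.
\end{example}

\begin{remark}
When $\W$ is a class of predictors, the upper bounds apply in particular to losses $\ell_t(w)=\phi_t(w(x_t))$ with $\phi_t$ $1$-Lipschitz. The lower bounds concern the class of all $1$-Lipschitz losses on $\W$.
\end{remark}

\section{A multilevel energy inequality}\label{sec:energy}
Fix $\lambda,\rho>0$, an integer $J\ge1$, and the scales
\begin{equation}\label{eq:scales}
s_j\triangleq64^{J-1-j}\rho,\qquad 0\le j<J.
\end{equation}

\begin{definition}[Gap array]
A \emph{gap array} is an adapted process $(Y_{t,0},\dots,Y_{t,J})_{t=0}^T$ such that
\[
\lambda\ge Y_{t,0}\ge Y_{t,1}\ge\dots\ge Y_{t,J}=0,
\qquad
\E_{t-1}Y_{t,j}\ge Y_{t-1,j}-s_j\quad(j<J,\ t\ge1).
\]
Its \emph{links} are $U_{t,j}\triangleq Y_{t,j}-Y_{t,j+1}$, and its \emph{energy} is
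\[
\En\triangleq\sum_{t=1}^T\sum_{j<J}\frac{\E_{t-1}(U_{t,j}-U_{t-1,j})^2}{s_j}.
\]
\end{definition}

Expanding $Y_{t,j}^2$ shows that $\E\sum_t(Y_{t,j}-Y_{t-1,j})^2\le\lambda^2+2\lambda s_jT$. Using this at each level bounds $\E[\En]$ by a multiple of $J\lambda T+\lambda^2/\rho$. The next lemma removes the factor $J$.

\begin{lemma}\label{lem:energy}
If $\En_1,\dots,\En_N$ are the energies of $N$ gap arrays, then
\[
\E\max_{i\le N}\En_i\le20\lambda T+\frac{5\lambda^2}{\rho}\log(2N).
\]
\end{lemma}

\noindent{\it Proof outline.} The links are nonnegative and sum to at most $\lambda$, which suggests the potential $\sum_jU_{t,j}^2/s_j$. However, the drift of a link can be far below $-s_j$, because $Y_{t,j+1}$ may rise quickly. We therefore correct the potential so that it is nondecreasing in every gap $Y_{t,j}$ and remains strongly convex in the links. With $x_j=u_j/s_j$, the corrected potential is
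\begin{equation}\label{eq:psi}
\Psi(u)\triangleq\frac12\sum_js_jx_j^2-\frac12\sum_{i<j}s_j\,8^{i-j}\big(8^{j-i}x_i-x_j\big)_+^2 .
\end{equation}
Its expected increment in a round is at least one fifth of that round's energy, minus $2\lambda$. As $\Psi$ is bounded along the process, an exponential moment bound follows. Appendix \ref{app:energy} has the details.

\section{Chaining the cost-to-go}\label{sec:upper}
Fix an integer $K\ge0$, a number $G$ and an admissible sequence such that
\begin{equation}\label{eq:G}
\sum_{k=0}^K2^k\Delta(A_k(w))\le G\qquad\text{for all }w\in\W.
\end{equation}
Choose sets $\{w_0\}=\N_0\subseteq\N_1\subseteq\dots\subseteq\N_K$ so that $\N_k$ has exactly one point in each cell of $\A_k$. Every point of $\W$ is within $G/2^k$ of $\N_k$.

In this section $\ell_1,\dots,\ell_T$ are random $1$-Lipschitz functions on $\N_K$, whose joint law is finitely supported and known to the learner. We use the filtration which they generate, and write $\bar\ell_t\triangleq\E_{t-1}\ell_t$.

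For $k\le K$, set the price of a switch to $\lambda_k\triangleq GT/4^k$. Define the cost-to-go on $\N_k$ by $V_T=0$ and
\[
Q_{t-1}(w)\triangleq\bar\ell_t(w)+\E_{t-1}V_t(w),
\qquad
V_{t-1}(w)\triangleq\min\Big\{Q_{t-1}(w),\ \lambda_k+\min_{\N_k}Q_{t-1}\Big\}.
\]
The \emph{level-$k$ policy} starts from $W_0=w_0$. It keeps $W_t=W_{t-1}$ if $V_{t-1}(W_{t-1})=Q_{t-1}(W_{t-1})$, and otherwise moves to a minimizer of $Q_{t-1}$.

\begin{proposition}\label{prop:phase}
There is a universal positive integer $C_1$ such that, for every stopping time $\tau\le T$, the level-$k$ policy satisfies
\[
\E\Big[\sum_{t\le\tau}\bar\ell_t(W_t)-\min_{w\in\N_K}\sum_{t\le\tau}\bar\ell_t(w)+\lambda_k\sum_{t\le\tau}\one\{W_t\ne W_{t-1}\}\Big]\le\frac{C_1GT}{2^k}.
\]
\end{proposition}

\noindent{\it Proof outline.} Dynamic programming reduces the claim to bounding the expected maximum over $w$ of the martingale part of $V_t(w)$. Take nested cells $B_j(w)$ of diameter at most $s_j$, and write
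\begin{equation}\label{eq:chain}
V_t(w)=\min_{\N_k}V_t+\sum_{j<J}\Big(\min_{B_{j+1}(w)}V_t-\min_{B_j(w)}V_t\Big).
\end{equation}
The summands are the links of a gap array, and the $j$th depends on $w$ only through $B_{j+1}(w)$. Freedman's inequality and a union bound over cells control the martingale part of each link. Lemma \ref{lem:energy} controls the weighted sum of their variances.

\medskip
To enforce a hard budget, we run the policies of levels $K,K-1,\dots,0$ in turn, leaving level $k$ after $2^{k+1}C_1$ switches. The price of these switches equals the bound of Proposition \ref{prop:phase} for level $k-1$, so the regret bounds telescope. Replacing $\bar\ell_t$ by $\ell_t$ costs $C\sqrt T\gamma_2(T)$, and the minimax theorem removes the knowledge of the law. The full argument is in Appendix \ref{app:upper}.

\section{Separated trees and a multi-scale adversary}\label{sec:lower}
\begin{definition}[Separated tree]
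A \emph{separated tree} is a finite rooted tree whose leaves are points of $\W$, and in which each internal node $v$ has $n_v\ge2$ children and a scale $s_v>0$. Leaves below different children of $v$ must be at distance at least $s_v$, and each internal child $u$ of $v$ must have $s_u\le s_v/4$. The \emph{$\alpha$-value} of the tree is the minimum over leaves $w$ of $\sum_{v\prec w}s_v(\log n_v)^{1/\alpha}$, where $v\prec w$ ranges over the internal ancestors of $w$.
\end{definition}

The following is a truncated form of Talagrand's description of his functionals by trees \cite{Tal}. We prove it in Appendix \ref{app:lower}, since we need a lower bound on the scales.

\begin{lemma}\label{lem:tree}
There is a universal $C_2\ge1$ with the following property. For $\alpha\in\{1,2\}$ and $1\le m<\infty$, let $r=\gamma_\alpha(m)/(C_2m^{1/\alpha})$. Then some separated tree has all scales at least $r$ and $\alpha$-value at least $m^{1/\alpha}r$.
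\end{lemma}

The lower bound for experts in \cite{AT} repeats independent random losses over blocks of rounds. We do this at every node of the tree, with a block length which depends on the node.

\begin{proposition}\label{prop:adv}
There is a universal $c_1\in(0,1]$ with the following property. Given a separated tree and integers $1\le b_v\le T$, there is a random sequence of $1$-Lipschitz losses on $\W$ against which every strategy satisfies
\[
6\,\E[\Reg]\ge c_1\min_w\sum_{v\prec w}s_v\min\big\{T,\sqrt{Tb_v\log n_v}\big\}-2\,\E[\sw]\max_w\sum_{v\prec w}s_v(b_v-1),
\]
where $w$ ranges over the leaves.
\end{proposition}

\noindent{\it Proof outline.} Each child of $v$ receives a gain $\pm s_v$, redrawn every $b_v$ rounds. Descending greedily in hindsight earns the first term. The learner can predict only the remainder of each current block, so each switch earns at most twice the maximum in the second term. See Appendix \ref{app:lower}.

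\medskip
Taking $b_v=1$ gives the first term of Theorem \ref{thm:main}. Taking $b_v$ of order $(T/S^2)\log n_v$, after trimming the tree, gives the second.

\section{An explicit multilevel algorithm}\label{sec:alg}
Fix admissible partitions $\A_0,\dots,\A_K$, a point $w_A\in A$ for each $A\in\A_K$, and numbers $\theta_0,\dots,\theta_{K-1}>0$. For $A\in\A_k$ with $k<K$, let $\mathrm{ch}(A)$ be the cells of $\A_{k+1}$ inside $A$, and put $\eta_A=\theta_k/\Delta(A)$. If $\Delta(A)=0$, then $A$ has one child and $\eta_A>0$ is arbitrary.

Algorithm \ref{alg} maintains the multi-scale Gibbs distribution of Asadi and Abbe \cite{AA}, here with one temperature per cell, and computes it by their backward recursion. Consecutive distributions are coupled, in the spirit of \cite{KV,GVW}.

\begin{algorithm}[h]
\caption{Lazy multi-scale Gibbs (round $t$)}\label{alg}
\begin{algorithmic}[1]
\State $L_{t-1}(A)\gets\sum_{i<t}\ell_i(w_A)$ for all $A\in\A_K$
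\For{$k=K-1$ down to $0$, and $A\in\A_k$}
\State $L_{t-1}(A)\gets-\eta_A^{-1}\log\big(|\mathrm{ch}(A)|^{-1}\sum_{B\in\mathrm{ch}(A)}e^{-\eta_AL_{t-1}(B)}\big)$
\State $p_t(B|A)\propto e^{-\eta_AL_{t-1}(B)}$ for $B\in\mathrm{ch}(A)$
\EndFor
\State $P_t\gets$ the law of $w_A$, where $A\in\A_K$ is reached from $\W$ by the transitions $p_t$
\State Draw $W_t\sim P_t$; for $t\ge2$, draw it given $W_{t-1}$ by a maximal coupling of $P_{t-1}$ and $P_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For all $1\le S\le T$, the partitions and parameters of Algorithm \ref{alg} can be chosen so that, on every loss sequence, $\E[\sw]\le S$ and
\[
\E[\Reg]\le C\sqrt T\,\gamma_2(T)+C\sqrt{\log2S}\;\frac TS\,\gamma_1(S).
\]
\end{theorem}

\noindent{\it Proof outline.} By the chain rule, the relative entropy between $P_t$ and $P_{t+1}$ is at most $\sum_k\theta_k^2/8$. The probability of a switch is therefore controlled by the Euclidean norm of $(\theta_k)$, whereas coupling each level separately would give their sum. The regret is a sum of exponential-weights bounds along a path. The computation is in Appendix \ref{app:alg}.

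\appendix

\section{Probabilistic tools}
The first lemma is the supermartingale behind Freedman's inequality \cite{Fr}. It follows from optional stopping and the bound $e^x\le1+x+x^2$ for $|x|\le1$.

\begin{lemma}\label{lem:freedman}
Let $X_t$ be martingale differences with $|X_t|\le\lambda$, and let $v_t\ge\E_{t-1}X_t^2$ be predictable. For $0<\eta\le1/\lambda$ and every bounded stopping time $\tau$,
\[
\E\exp\Big(\sum_{t\le\tau}(\eta X_t-\eta^2v_t)\Big)\le1.
\]
\end{lemma}

The second is a standard estimate, whose proof we recall.

\begin{lemma}\label{lem:walk}
If $X_1,\dots,X_n$, $n\ge2$, are independent sums of $q\ge1$ independent uniform signs, then $\E\max_iX_i\ge c\min\{q,\sqrt{q\log n}\}$.
\end{lemma}
\begin{proof}
Split each sum into $L=\min\{q,\lfloor\log_2n\rfloor\}$ blocks of length at least $q/(2L)$. Write each block sum as its absolute value times an independent uniform sign. With probability at least $1-1/e$, some $X_i$ has all $L$ signs positive. By Khintchine's inequality, the first such $X_i$ has conditional mean at least $c\sqrt{qL}$. Hence $\E(\max_iX_i)_+\ge c\sqrt{qL}$. Finally, by Jensen's inequality,
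\[
\E\max_iX_i=\E\big(\max_{i\ge2}X_i-X_1\big)_+\ge\E\big(\max_{i\ge2}X_i\big)_+\ge\tfrac12\E\big(\max_iX_i\big)_+.\qedhere
\]
\end{proof}

\section{Proof of the energy inequality}\label{app:energy}
\begin{lemma}\label{lem:psi}
Let $\Psi$ be as in \eqref{eq:psi}, let $u,u'\in[0,\infty)^J$, and put $\mu_j=\partial\Psi(u)/\partial u_j$. Then:
\begin{enumerate}
\item[(a)] $0\le\mu_0\le\dots\le\mu_{J-1}$ and $\sum_js_j\mu_j\le2\sum_ju_j$;
\item[(b)] $\Psi(u')\ge\Psi(u)+\sum_j\mu_j(u'_j-u_j)+\frac15\sum_j(u'_j-u_j)^2/s_j$;
\item[(c)] $0\le\Psi(u)\le(\sum_ju_j)^2/(2\rho)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Differentiating, and using $s_l/s_j=64^{j-l}$, we get
\[
\mu_j=x_j+\sum_{i<j}\big(x_i-8^{i-j}x_j\big)_+-\sum_{l>j}64^{j-l}\big(8^{l-j}x_j-x_l\big)_+.
\]
The first sum lies between $\sum_{i<j}x_i-x_j/7$ and $\sum_{i<j}x_i$. The second lies between $0$ and $x_j/7$. Therefore
\[
\sum_{i<j}x_i\le\mu_j\le\sum_{i\le j}x_i,
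\]
which gives nonnegativity and monotonicity. Moreover $\sum_js_j\mu_j\le\sum_ix_i\sum_{j\ge i}s_j\le2\sum_iu_i$.

(b) Put $\delta_j=(u'_j-u_j)/s_j$. The first term of \eqref{eq:psi} exceeds its linearization at $u$ by exactly $\frac12\sum_js_j\delta_j^2$. The function $z\mapsto z_+^2/2$ has a $1$-Lipschitz derivative, so the subtracted term exceeds its linearization by at most
\[
\frac12\sum_{i<j}s_j8^{i-j}\big(8^{j-i}\delta_i-\delta_j\big)^2
\le\sum_{i<j}8^{i-j}\big(s_i\delta_i^2+s_j\delta_j^2\big)
\le\frac27\sum_js_j\delta_j^2 .
\]
The claim follows because $\frac12-\frac27\ge\frac15$.

(c) The lower bound is (b) with base point $0$, where $\Psi$ and its gradient vanish. The upper bound follows from $\Psi(u)\le\frac12\sum_ju_j^2/s_j$ and $s_j\ge\rho$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
Consider one gap array. Let $\Psi_t=\Psi(U_{t,0},\dots,U_{t,J-1})$, and put
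\[
a_t=\E_{t-1}\Psi_t-\Psi_{t-1},\qquad
\varepsilon_t=\sum_{j<J}\frac{\E_{t-1}(U_{t,j}-U_{t-1,j})^2}{s_j}.
\]
Let $\mu_j$ be the derivatives of $\Psi$ at the links of time $t-1$, and set $\mu_{-1}=0$. Summation by parts, the drift condition and Lemma \ref{lem:psi}(a) give
\begin{align*}
\E_{t-1}\sum_{j<J}\mu_j(U_{t,j}-U_{t-1,j})
&=\sum_{j<J}(\mu_j-\mu_{j-1})\,\E_{t-1}(Y_{t,j}-Y_{t-1,j})\\
&\ge-\sum_{j<J}(\mu_j-\mu_{j-1})s_j\ \ge\ -\sum_{j<J}\mu_js_j\ \ge\ -2\lambda .
\end{align*}
By Lemma \ref{lem:psi}(b),
\begin{equation}\label{eq:drift}
a_t\ge\varepsilon_t/5-2\lambda\ge-2\lambda.
\end{equation}

Put $P=\lambda^2/\rho$ and $X_t=P-\Psi_t$. By Lemma \ref{lem:psi}(c), $P/2\le X_t\le P$. Since
\[
\E_{t-1}X_t=X_{t-1}-a_t\le X_{t-1}e^{-a_t/X_{t-1}},
\]
the process $X_t\exp(\sum_{i\le t}a_i/X_{i-1})$ is a supermartingale. Hence $\E\exp(\sum_{t\le T}a_t/X_{t-1})\le2$.

If $a_t\ge0$, then $a_t/X_{t-1}\ge a_t/P$. If $a_t<0$, then $a_t/X_{t-1}\ge2a_t/P\ge(a_t-2\lambda)/P$. In both cases \eqref{eq:drift} gives $a_t/X_{t-1}\ge(\varepsilon_t/5-4\lambda)/P$. Thus
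\[
\E\exp\Big(\frac{\En/5-4\lambda T}{P}\Big)\le2.
\]
Summing over the $N$ arrays and applying Jensen's inequality completes the proof.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}
\begin{proof}[Proof of Proposition \ref{prop:phase}]
Write $m=2^k$, $\N=\N_k$, $\lambda=\lambda_k=GT/m^2$ and $\rho=G/m$. The functions $\bar\ell_t$ are $1$-Lipschitz, so replacing the minimum over $\N_K$ by the minimum over $\N$ costs at most $GT/m$. We therefore work on $\N$.

\medskip\noindent\emph{Step 1: Reduction to a martingale.}
Let $\zeta_t=\E_{t-1}V_t-V_t$ and $M(w)=\sum_{t\le\tau}\zeta_t(w)$. Then $Q_{t-1}=\bar\ell_t+V_t+\zeta_t$. Since $V_{t-1}\le Q_{t-1}$, every $w\in\N$ satisfies
\[
\sum_{t\le\tau}\bar\ell_t(w)\ge V_0(w)-V_\tau(w)-M(w).
\]
The policy satisfies $V_{t-1}(W_{t-1})=\lambda\one\{W_t\ne W_{t-1}\}+Q_{t-1}(W_t)$, and so
\[
\sum_{t\le\tau}\big(\bar\ell_t(W_t)+\lambda\one\{W_t\ne W_{t-1}\}\big)=V_0(w_0)-V_\tau(W_\tau)-\sum_{t\le\tau}\zeta_t(W_t).
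\]
The last sum has mean zero because $W_t$ is predictable. Also $\max V_t-\min V_t\le\lambda$ for every $t$. The expectation to be bounded is thus at most $2\lambda+\E\max_wM(w)$. As $\lambda\le GT/m$, it remains to show that $\E\max_wM(w)\le CGT/m$.

\medskip\noindent\emph{Step 2: Partitions at geometric scales.}
Let $J\ge1$ be minimal with $64^{J-1}\rho\ge D$, and take the scales \eqref{eq:scales}. Since $D,\rho\le G$, we have $D\le s_0\le64G$.

For $w\in\N$ let $A_i'(w)=A_i(w)\cap\N$, so that $A'_k(w)=\{w\}$. For $j<J$ let $i_j(w)$ be the least $i$ with $\Delta(A'_i(w))\le s_j$, and let $i_J(w)=k$. The index $i_j$ is constant on $B_j(w)\triangleq A'_{i_j(w)}(w)$, so these sets form nested partitions $\B_0,\dots,\B_J$ of $\N$. The first is trivial and the last consists of singletons.

For $j<J$ put $h_j(w)=2^{i_{j+1}(w)+1}+j+1$, which depends only on $j$ and $B_{j+1}(w)$. Then
\begin{equation}\label{eq:kraft}
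\sum_{j<J}\sum_{B\in\B_{j+1}}e^{-h_j(B)}\le\sum_{j\ge0}e^{-j-1}\sum_{i\ge0}2^{2^i}e^{-2^{i+1}}\le1.
\end{equation}
We claim that, for every $w\in\N$,
\begin{equation}\label{eq:code}
\sum_{j<J}s_jh_j(w)\le CG.
\end{equation}
We have $\sum_js_j(j+1)\le2s_0$, so it suffices to bound $\sum_js_j2^{i_{j+1}(w)}$. The term $j=J-1$ equals $\rho m=G$. The terms with $i_{j+1}(w)=0$ contribute at most $2s_0$. If $j<J-1$ and $i_{j+1}(w)=i\ge1$, then $s_j=64s_{j+1}<64\Delta(A_{i-1}(w))$. Since the scales are geometric, the terms with this value of $i$ contribute at most $C2^i\Delta(A_{i-1}(w))$. Summing over $i$ and using \eqref{eq:G} proves \eqref{eq:code}.

\medskip\noindent\emph{Step 3: The gap arrays.}
Fix $w\in\N$ and let
\[
Y_{t,j}=V_t(w)-\min_{B_j(w)}V_t .
\]
Clearly $\lambda\ge Y_{t,0}\ge\dots\ge Y_{t,J}=0$. For $j<J$, let $w'$ minimize $Q_{t-1}$ on $B_j(w)$. The function $V_{t-1}$ is obtained from $Q_{t-1}$ by a nondecreasing $1$-Lipschitz map of its values. Hence $w'$ also minimizes $V_{t-1}$ on $B_j(w)$, and
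\[
Y_{t-1,j}\le Q_{t-1}(w)-Q_{t-1}(w')\le s_j+\E_{t-1}[V_t(w)-V_t(w')]\le s_j+\E_{t-1}Y_{t,j}.
\]
So $Y$ is a gap array. Its links $U_{t,j}(w)$ are the summands in \eqref{eq:chain}. Denote its energy by $\En(w)$. Since $\log(2|\N|)\le2m$ and $\lambda m/\rho=T$, Lemma \ref{lem:energy} gives
\begin{equation}\label{eq:maxenergy}
\E\max_{w\in\N}\En(w)\le30\lambda T.
\end{equation}

\medskip\noindent\emph{Step 4: Chaining.}
By \eqref{eq:chain}, $M(w)=M_*+\sum_{j<J}M_j(w)$, where $M_*$ has mean zero and does not depend on $w$, and
\[
M_j(w)=\sum_{t\le\tau}\big(\E_{t-1}U_{t,j}(w)-U_{t,j}(w)\big).
\]
The increments of $M_j(w)$ are bounded by $\lambda$ in absolute value. Their conditional variances are at most $v_{t,j}(w)=\E_{t-1}(U_{t,j}(w)-U_{t-1,j}(w))^2$. Both $M_j(w)$ and $v_{t,j}(w)$ depend on $w$ only through $B_{j+1}(w)$.

Let $\eta_j=m/(Ts_j)$, so that $\eta_j\le m/(T\rho)=1/\lambda$, and define
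\[
\Xi=\max_{j<J,\ B\in\B_{j+1}}\Big(\eta_jM_j(B)-\eta_j^2\sum_{t\le\tau}v_{t,j}(B)-h_j(B)\Big)_+ .
\]
Lemma \ref{lem:freedman} and \eqref{eq:kraft} give $\E e^{\Xi}\le2$, hence $\E\,\Xi\le1$. For every $w$,
\[
\sum_{j<J}M_j(w)\le\sum_{j<J}\Big(\eta_j\sum_{t\le\tau}v_{t,j}(w)+\frac{h_j(w)+\Xi}{\eta_j}\Big)
\le\frac mT\,\En(w)+\frac Tm\sum_{j<J}s_j\big(h_j(w)+\Xi\big).
\]
By \eqref{eq:code}, \eqref{eq:maxenergy} and $\sum_js_j\le128G$, we conclude that
\[
\E\max_wM(w)\le30\lambda m+CGT/m\le CGT/m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
If $S<5C_1$, a constant strategy has regret at most $TD\le5C_1(T/S)\gamma_1(S)$. Otherwise, let $K\ge0$ be maximal with $5C_12^K\le S$. We can then satisfy \eqref{eq:G} with $G=2\gamma_1(S)$.

\medskip\noindent\emph{Step 1: A hard budget for a known law.}
Fix a finitely supported law on sequences of $1$-Lipschitz losses on $\N_K$. The strategy has phases $k=K,K-1,\dots,0$. At the start of phase $k$, take the conditional law of the remaining losses, padded with zero losses to length $T$, and run its level-$k$ policy from $w_0$. The phase ends with the round in which this policy makes its $(2^{k+1}C_1)$th switch, or with round $T$ of the game if that comes first. The level-$0$ policy never switches, so the phases cover all rounds. Each change of phase adds at most one switch. Thus, surely,
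\[
\sw\le\sum_{k=0}^K\big(2^{k+1}C_1+1\big)\le5C_12^K\le S.
\]

Let $p_k$ be the probability that phase $k$ starts, with $p_{-1}=0$. Let $r_k$ be the regret over the rounds of phase $k$, for the losses $\bar\ell_t$ and against the best point of $\N_K$ on those rounds. Put $r_k=0$ if the phase does not start. If phase $k-1$ starts, then the policy of phase $k$ has made $2^{k+1}C_1$ switches. Proposition \ref{prop:phase}, applied conditionally at the start of the phase, therefore gives
\[
\E r_k\le p_k\frac{C_1GT}{2^k}-p_{k-1}\lambda_k2^{k+1}C_1=p_k\frac{C_1GT}{2^k}-p_{k-1}\frac{C_1GT}{2^{k-1}}.
\]
These bounds telescope. A sum of minima is at most the minimum of the sum, so
\begin{equation}\label{eq:pred}
\E\Big[\sum_{t\le T}\bar\ell_t(W_t)-\min_{w\in\N_K}\sum_{t\le T}\bar\ell_t(w)\Big]\le\frac{C_1GT}{2^K}.
\end{equation}

\medskip\noindent\emph{Step 2: The true losses.}
We have $\E\ell_t(W_t)=\E\bar\ell_t(W_t)$. Let $X_w=T^{-1/2}\sum_t(\bar\ell_t(w)-\ell_t(w))$. Since $|\ell_t(w)-\ell_t(w')|\le d(w,w')$, Hoeffding's lemma applied round by round shows that $(X_w)_{w\in\N_K}$ satisfies the hypothesis of the generic chaining bound.

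Any admissible sequence of $\W$ can be restricted to $\N_K$ and replaced by singletons from level $K$ on. So the untruncated $\gamma_2$ functional of $\N_K$ is at most $\gamma_2(2^K)\le\gamma_2(T)$. Together with \eqref{eq:pred}, this bounds the expected regret against $\N_K$ by
\[
\beta\triangleq C_1GT/2^K+C\sqrt T\,\gamma_2(T).
\]

\medskip\noindent\emph{Step 3: Arbitrary sequences.}
The $1$-Lipschitz functions on $\N_K$ which vanish at $w_0$ form a compact set. Let $\mathcal L$ be a finite $\delta$-net of this set in the uniform norm. Consider the finite zero-sum game in which the adversary picks a sequence in $\mathcal L^T$, the learner picks a deterministic $\N_K$-valued strategy with at most $S$ switches on every sequence, and the payoff is the regret against $\N_K$.

By Steps 1 and 2, every mixed strategy of the adversary has a response with payoff at most $\beta$. On histories of probability zero, we let this response stop switching. By von Neumann's minimax theorem, one mixed strategy of the learner has payoff at most $\beta$ on all of $\mathcal L^T$.

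For general losses, the learner subtracts $\ell_t(w_0)$, rounds the restriction to $\N_K$ into $\mathcal L$, and follows this mixed strategy. Its expected regret against $\W$ is at most $\beta+2\delta T+GT/2^K$. Letting $\delta\to0$ and using $2^K>S/(10C_1)$ completes the proof.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}
The next proof follows Talagrand's greedy partitioning scheme; see \cite{Tal} and \cite[Chapter 6]{vH}.

\begin{proof}[Proof of Lemma \ref{lem:tree}]
Fix any $0<r\le D/2$ and a finite $r$-net $\N$ of $\W$. Put $a_j=4^{-j}D$, and let $J\ge0$ be minimal with $a_J<8r$. For nonempty $A\subseteq\N$, let $F_j(A)$ be the largest $\alpha$-value of a separated tree with leaves in $A$ and scales in $\{a_l/8:j\le l<J\}$. All these scales are at least $r$, and a single leaf has value $0$. The quantity $F_j(A)$ is nondecreasing in $A$ and nonincreasing in $j$.

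\medskip\noindent\emph{Step 1: Greedy partitions.}
We construct nested partitions $\B_j$ of $\N$ whose cells have diameter at most $2a_j$, starting from $\B_0=\{\N\}$. To split $B\in\B_j$, put $R_1=B$. While $R_i$ is nonempty, choose $z_i\in R_i$ to maximize $F_{j+3}(H_i)$, where
\[
H_i=\{z\in R_i:d(z,z_i)\le a_{j+2}\}.
\]
The child of $B$ with label $i$ is $\{z\in R_i:d(z,z_i)\le a_{j+1}\}$, and $R_{i+1}$ is the rest of $R_i$. Write $B_j(w)$ for the cell of $\B_j$ containing $w$, and $i_j(w)$ for the label of $B_{j+1}(w)$.

Let $w\in B$ and $i\le i_j(w)$. The set $B_{j+3}(w)$ lies in $R_i$ and within distance $a_{j+2}$ of $w\in R_i$. By the choice of $z_i$, we have $F_{j+3}(H_i)\ge F_{j+3}(B_{j+3}(w))$. The sets $H_i$ are at mutual distance at least $a_{j+1}-2a_{j+2}=a_j/8$. For $j<J$, joining their optimal trees under a root of scale $a_j/8$ gives
\[
F_j(B_j(w))\ge\frac{a_j}8(\log i_j(w))^{1/\alpha}+F_{j+3}(B_{j+3}(w)).
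\]
When $i_j(w)=1$, this holds by monotonicity. Summing over $j$,
\begin{equation}\label{eq:labels}
\sum_{j<J}a_j(\log i_j(w))^{1/\alpha}\le24F_0(\N).
\end{equation}

\medskip\noindent\emph{Step 2: An admissible sequence.}
View the cells of $\B_0,\dots,\B_J$ as the nodes of a tree, and give $B_j(w)$ the weight $\prod_{l<j}(2i_l(w))^{-2}$. The weights at depth $j$ sum to at most $2^{-j}$. So at most $N_k$ nodes have weight at least $2^{1-2^k}$; for $k=0$ only the root does. Let $\A_k$ group the points of $\N$ by the deepest such node containing them, and let $j_k(w)$ be its depth. This sequence is admissible, and $\Delta(A_k(w))\le2a_{j_k(w)}$.

If $j_k(w)=j<J$, then $B_{j+1}(w)$ has weight below $2^{1-2^k}$, so that
\[
2^k\le1+\sum_{l\le j}\big(2+2\log_2i_l(w)\big).
\]
Summing a geometric series for each $j$, and then using the subadditivity of $x^{1/\alpha}$ and \eqref{eq:labels}, we obtain
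\[
\sum_{k:\,j_k(w)<J}2^{k/\alpha}\Delta(A_k(w))\le C\sum_{j<J}a_j\sum_{l\le j}\big(1+(\log i_l(w))^{1/\alpha}\big)\le C\big(D+F_0(\N)\big).
\]
If $j_k(w)=J$, then $\Delta(A_k(w))\le16r$. Extending the partitions to $\W$ through a nearest point of $\N$ adds at most $2r$ to each diameter. Hence
\[
\gamma_\alpha(m)\le C\big(D+F_0(\N)+m^{1/\alpha}r\big).
\]

\medskip\noindent\emph{Step 3: The choice of $r$.}
There is a tree with two leaves and scale $D/2\ge r$, whose value is at least $D/3$. Thus, for a universal $C'\ge4$, some tree with all scales at least $r$ has a value $F$ with $\gamma_\alpha(m)\le C'(F+m^{1/\alpha}r)$. Take $C_2=2C'$ and $r$ as in the statement. Then $r\le D/2$ by \eqref{eq:basic}, and $F\ge m^{1/\alpha}r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:adv}]
For each child $u$ of an internal node $v$, let $\xi_t(u)$ be a uniform sign on each of the first $\lfloor T/b_v\rfloor$ blocks of $b_v$ consecutive rounds, and zero afterwards. The signs are independent across blocks and nodes. For a leaf $w$, let
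\[
g_t(w)=\sum_{v\prec w}s_v\,\xi_t(u_{v,w}),
\]
where $u_{v,w}$ is the child of $v$ on the path to $w$. If the paths to $w$ and $w'$ separate at $v$, then $|g_t(w)-g_t(w')|\le\frac83s_v\le\frac83d(w,w')$. So $g_t/6$ is $\frac12$-Lipschitz on the leaves. Define
\[
\ell_t(x)=\min_w\{d(x,w)-g_t(w)/6\},\qquad x\in\W.
\]
This function is $1$-Lipschitz and equals $-g_t/6$ on the leaves.

Let $\pi(x)$ be a leaf nearest to $x$. Since $d(w,\pi(x))\le2d(x,w)$ for every leaf $w$, we have $\ell_t(x)\ge\ell_t(\pi(x))$. Replacing $W_t$ by $\pi(W_t)$ thus increases neither the loss nor the number of switches. We may therefore assume that the learner plays leaves, and then
\[
6\,\Reg\ge\max_w\sum_tg_t(w)-\sum_tg_t(W_t).
\]

For the first term, descend from the root by always taking a child $u$ with the largest $\sum_t\xi_t(u)$. The signs of the children of $v$ are independent of the event that $v$ is reached. By Lemma \ref{lem:walk} with $q=\lfloor T/b_v\rfloor\ge T/(2b_v)$, the step from $v$ contributes at least $c_1s_v\min\{T,\sqrt{Tb_v\log n_v}\}$ in conditional expectation. This gives the first term of the claim.

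For the second term, use the filtration generated by the signs and the learner's random seed, and put $Z_t(w)=\E_t\sum_{i>t}g_i(w)$. Only blocks which have already begun contribute. Hence $|Z_t(w)|\le\sum_{v\prec w}s_v(b_v-1)$ and $Z_0=Z_T=0$. Since $W_t$ is predictable,
\begin{align*}
\E\sum_{t=1}^Tg_t(W_t)&=\E\sum_{t=1}^T\big(Z_{t-1}(W_t)-Z_t(W_t)\big)\\
&=\E\sum_{t=1}^{T-1}\big(Z_t(W_{t+1})-Z_t(W_t)\big)\le2\,\E[\sw]\max_w\sum_{v\prec w}s_v(b_v-1).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
First apply Lemma \ref{lem:tree} with $\alpha=2$ and $m=T$, and take all $b_v=1$. For every leaf,
\[
\sum_{v\prec w}s_v\min\{T,\sqrt{T\log n_v}\}\ge Tr .
\]
Indeed, if one of the minima equals $T$ this follows from $s_v\ge r$, and otherwise from the value of the tree. By Proposition \ref{prop:adv}, every strategy has
\begin{equation}\label{eq:lb2}
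\E[\Reg]\ge c\sqrt T\,\gamma_2(T).
\end{equation}

Next apply Lemma \ref{lem:tree} with $\alpha=1$ and $m=S$, so that $r=\gamma_1(S)/(C_2S)$. Going down from the root, define $h_v\in[0,\log n_v]$ by
\[
s_vh_v=\min\Big\{s_v\log n_v,\ Sr-\sum_{v'\text{ strictly above }v}s_{v'}h_{v'}\Big\}.
\]
Then $\sum_{v\prec w}s_vh_v=Sr$ for every leaf, and $h_v\le S$ because $s_v\ge r$. Let $\kappa=c_1/4$ and
\[
b_v=\max\{1,\lceil\kappa^2Th_v/S^2\rceil\}\le T .
\]
We have $\min\{T,\sqrt{Tb_v\log n_v}\}\ge\kappa Th_v/S$ and $b_v-1\le\kappa^2Th_v/S^2$. By Proposition \ref{prop:adv}, every strategy has
\begin{equation}\label{eq:lb1}
6\,\E[\Reg]\ge4\kappa^2Tr-2\kappa^2\,\frac{Tr}S\,\E[\sw].
\end{equation}
If $\E[\sw]\le S$, the right side is at least $2\kappa^2Tr=c(T/S)\gamma_1(S)$. Thus $\bar R(T,S)$ is at least a constant times each of the two terms, and hence a constant times their sum.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cost}]
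Put $\phi(S)=(T/S)\gamma_1(S)$. The upper bound follows from a constant strategy for $S=1$, and from Theorem \ref{thm:main} for $S\ge2$.

In the lower bound, the first term comes from \eqref{eq:lb2}. If $\lambda T<\phi(T)$, the minimum is at most $2\gamma_1(T)\le2\sqrt T\gamma_2(T)$ by \eqref{eq:basic}, and we are done. Otherwise let $S$ be minimal with $\lambda S\ge\phi(S)$. In \eqref{eq:lb1} we then have $Tr/S\le\lambda$, so $\E[\Reg+\lambda\,\sw]\ge c\phi(S)$. Finally $\lambda(S-1)\le2\phi(S)$. This is trivial for $S=1$, and otherwise follows from $\lambda(S-1)<\phi(S-1)\le2\phi(S)$.
\end{proof}

\section{Proof for the explicit algorithm}\label{app:alg}
\begin{proof}[Proof of Theorem \ref{thm:alg}]
Let $l_t(A)=L_t(A)-L_{t-1}(A)$. For $A\in\A_k$ with $k<K$,
\[
l_t(A)=-\frac1{\eta_A}\log\sum_{B\in\mathrm{ch}(A)}p_t(B|A)\,e^{-\eta_Al_t(B)}.
\]
By induction from level $K$, the number $l_t(A)$ lies between $\inf_A\ell_t$ and $\sup_A\ell_t$. Hoeffding's lemma therefore gives
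\[
\delta_t(A)\triangleq\sum_Bp_t(B|A)\,l_t(B)-l_t(A)\le\eta_A\Delta(A)^2/8=\theta_k\Delta(A)/8.
\]

Since $p_{t+1}(B|A)=p_t(B|A)e^{-\eta_A(l_t(B)-l_t(A))}$, the relative entropy of $p_t(\cdot|A)$ with respect to $p_{t+1}(\cdot|A)$ equals $\eta_A\delta_t(A)\le\theta_k^2/8$. The chain rule and Pinsker's inequality bound the total variation distance between $P_t$ and $P_{t+1}$ by $\frac14(\sum_k\theta_k^2)^{1/2}$. Hence
\[
\E[\sw]\le\frac T4\Big(\sum_{k<K}\theta_k^2\Big)^{1/2}.
\]

Telescoping along the random path gives $\E\ell_t(W_t)=l_t(\W)+\E\sum_{k<K}\delta_t(A_k(W_t))$. Also $L_0=0$, and $L_T(A)\le L_T(B)+\eta_A^{-1}\log|\mathrm{ch}(A)|$ for every $B\in\mathrm{ch}(A)$. As $\log|\mathrm{ch}(A)|\le2^{k+1}$, we obtain
\[
\E[\Reg]\le\sup_w\Big[T\Delta(A_K(w))+\sum_{k<K}\frac{2^{k+1}\Delta(A_k(w))}{\theta_k}\Big]+\frac T8\sup_w\sum_{k<K}\theta_k\Delta(A_k(w)).
\]

Now take $K=\lfloor\log_2S\rfloor+1$. Choose two admissible sequences which attain $\gamma_1(S)$ and $\gamma_2(S)$ within a factor $2$, and let $\A_{k+1}$ be the common refinement of their $k$th partitions. The resulting sequence is admissible, and $\sum_{k\le K}2^{k/\alpha}\Delta(A_k(w))\le C\gamma_\alpha(S)$ for both values of $\alpha$ and all $w$. Substituting
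\[
\theta_k=\min\big\{\sqrt{2^k/T},\ S/(T\sqrt K)\big\}
\]
in the bounds on $\E[\sw]$ and $\E[\Reg]$ proves the theorem.
\end{proof}

\section{Lipschitz functions on an interval}\label{app:lip}
We verify the two estimates used in Example \ref{ex:lip}. Put $K=\lfloor\log_2S\rfloor$.

\paragraph{Upper bounds.}
The space $\W$ lies in the unit ball $\mathcal H$ of the Hilbert space of absolutely continuous functions with $w(0)=0$ and norm $\|w'\|_{L^2}$. By \cite{BS}, the entropy numbers of $\mathcal H$ in the uniform norm satisfy $e_k(\mathcal H)\le C2^{-k}$.

We use Talagrand's theorem on $2$-convex sets \cite[Section 4.1]{Tal}. For the unit ball $\mathcal H$ of a Hilbert space, with distances measured in any other norm, it gives an admissible sequence with
\[
\sup_{w\in\mathcal H}\Big(\sum_{k\ge0}\big(2^k\Delta(A_k(w))\big)^2\Big)^{1/2}\le C\sup_{k\ge0}2^ke_k(\mathcal H).
\]
Restricting this sequence to $\W$ and applying the Cauchy--Schwarz inequality yields $\gamma_1(S)\le C\sqrt{K+1}$ and $\gamma_2(T)\le C$.

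\paragraph{Lower bounds.}
We have $\gamma_2(T)\ge D=2$. For $\gamma_1$ we use a stopped Haar series, a classical device from lower bounds for random matchings. Let $L=K+3$ and $\epsilon=1/(4\sqrt L)$. For a dyadic interval $I$, let $h_I$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere.

Starting from $g_0=0$, call a dyadic interval $I$ of length $2^{-j}$ \emph{active} if $|g_j|\le\frac12$ on $I$. For $j<L$ put
\[
g_{j+1}=g_j+\epsilon\sum_{I\text{ active},\ |I|=2^{-j}}\xi_Ih_I,
\]
where the $\xi_I$ are independent uniform signs. Then $|g_L|\le1$, so $w(x)=\int_0^xg_L$ is a random element of $\W$. By orthogonality, $\|g_j\|_{L^2}^2\le L\epsilon^2=\frac1{16}$. Since $g_j$ is constant on the dyadic intervals of length $2^{-j}$, at least three quarters of them are active, for every choice of signs.

For $I=[a,b]$, we have $\int g_Lh_I=2w(\frac{a+b}2)-w(a)-w(b)$. This number equals $\epsilon\xi_I|I|$ if $I$ is active, and $0$ otherwise. So two realizations at uniform distance less than $\epsilon2^{-j}/4$ have the same coefficients at all levels up to $j$. Consequently, for $j<L$, a set of diameter less than $\epsilon2^{-j}/4$ has probability at most $2^{-\frac34 2^j}$.

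Fix an admissible sequence and $k\le K$, and take $j=k+2$. The cells of $\A_k$ with diameter less than $\epsilon2^{-k}/16$ have total probability at most $2^{2^k-3\cdot2^k}\le\frac14$. Therefore
\[
\sup_{w\in\W}\sum_{k\le K}2^k\Delta(A_k(w))\ge\E\sum_{k\le K}2^k\Delta(A_k(w))\ge\frac{3\epsilon}{64}(K+1)\ge c\sqrt{K+1}.
\]
Together with the upper bound, this gives $\gamma_1(S)\asymp\sqrt{\log2S}$.

\end{document}
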